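\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Cov}{\mathbf{Cov}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{Omnilosses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An omnipredictor is trained once and can then be post-processed to compete with a hypothesis class $\mC$ under every convex Lipschitz loss. The notion was proposed as an alternative to loss minimization. We ask whether ordinary convex loss minimization already suffices. Is there one convex loss, chosen before seeing the data or the class, whose approximate minimizers over $\mC$ are omnipredictors?

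We show that there is, if the loss may have several outputs, and we determine its cost almost exactly. We construct a bounded convex loss with $2^{O(\log^2(1/\eps))}$ outputs such that minimizing it to accuracy $2^{-O(\log^2(1/\eps))}$, over any class and any distribution, gives excess risk at most $\eps$ for all convex Lipschitz losses. Covering the losses by a net would cost $2^{\Theta(1/\sqrt{\eps})}$. The quasi-polynomial is inherent: every convex loss with this property, however many outputs it has, must be minimized to accuracy $2^{-\Omega(\log^2(1/\eps)/\log\log(1/\eps))}$.

Multicalibration, the original route to omniprediction, behaves differently. A single convex loss can enforce $\alpha$-multicalibration, but the accuracy needed is $2^{-(1/\alpha)^{\Theta(1)}}$. Finally, our technique gives a polynomial-time construction of omnipredictors from $O(\log(1/\eps))$ rounds of calls to a scalar convex loss minimizer.
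\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Much of machine learning rests on one primitive: fix a convex loss and minimize it over a class of hypotheses. The people who use the resulting model often care about other losses. A flood forecast, for example, is read by a farmer, an insurer and a city engineer, who pay very different prices for a wrong decision. When the class is too small to contain the truth, the best hypothesis for one of them may omit information that another needs.

We work in the following setting. There is a distribution $\D$ on $\X\times\zo$ and a class $\mC$ of hypotheses $c:\X\to[0,1]$. A user has a loss $\ell(y,t)$ that is convex and $1$-Lipschitz in the action $t$, and wants to do as well as the best hypothesis in $\mC$ for that loss. Gopalan, Kalai, Reingold, Sharan and Wieder \cite{GKRSW22} showed that one predictor, an \emph{omnipredictor}, can serve all such users, each of whom applies their own post-processing. Their construction does not minimize a loss. It grows a branching program until the partition it computes is multicalibrated \cite{HKRR18}. They considered the simpler plan of fitting one model, such as logistic regression, and post-processing it, and doubted that it could work.

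This leaves open whether omniprediction really lies outside convex loss minimization. A convex loss may have many outputs, as in multi-task learning, and it may couple them. With this freedom there is one easy solution. Take an $\eps$-net of the convex Lipschitz losses, give each member its own output, and average. The net has size $2^{\Theta(1/\sqrt\eps)}$ \cite{Bro76}, and the average has to be minimized to a correspondingly small error. To our knowledge no better construction was known, and nothing ruled out a polynomial one.

\subsection{Omnilosses: one objective for every user}

An \emph{objective} with $m$ outputs is a function $L:\zo\times[0,1]^m\to[0,1]$ that is convex in its second argument. The learner picks a tuple $z=(z_1,\dots,z_m)$ of hypotheses from $\mC$ so as to minimize $\E[L(y,z(x))]$. We call $L$ an {\bf $(\eps,\delta)$-omniloss} if the following holds for every distribution and every class. Whenever $z$ is within $\delta$ of the minimum, every user can post-process $z(x)$ to come within $\eps$ of the best hypothesis in $\mC$ for their own loss.

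An omniloss is thus complete for convex loss minimization. The guarantee depends only on the value that $z$ attains, so any optimizer may be used. The main measure of cost is the accuracy $\delta$, which says how excess risk for $L$ converts into excess risk for all other losses.

\subsection{Omnilosses for convex loss minimization}

\paragraph{Our main result.} We show that {\bf omniprediction reduces to minimizing a single convex loss, and the best such reduction is quasi-polynomial}. If $\delta^*(\eps)$ is the supremum of the $\delta$ for which an $(\eps,\delta)$-omniloss exists, then
\[
\Omega\left(\frac{\log^2(1/\eps)}{\log\log(1/\eps)}\right)\ \le\ \log\frac{1}{\delta^*(\eps)}\ \le\ O\left(\log^2(1/\eps)\right).
\]
The upper bound (Theorem~\ref{thm:main}) is an explicit objective with $2^{O(\log^2(1/\eps))}$ outputs. Its post-processing depends on neither the data nor the class, and the construction works for any constant number of labels. The lower bound (Theorem~\ref{thm:lower}) allows any number of outputs and post-processing that knows the distribution, and it holds for classes of linear functions. So the doubt expressed in \cite{GKRSW22} is correct in a strong form: no convex loss has a surrogate regret bound $\eps=\delta^{\Omega(1)}$ for omniprediction.

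\paragraph{The number of outputs.} If accuracy is not a concern, then polynomially many outputs are necessary and sufficient. Even exact minimization needs $\Omega(1/\sqrt\eps)$ outputs (Theorem~\ref{thm:outputs}), and $O(1/\eps^4)$ are enough for symmetric classes (Theorem~\ref{thm:mcab}).

\paragraph{Omnipredictors in logarithmically many rounds.} Minimizing our omniloss is not faster than boosting, which runs in polynomial time. The idea behind it does give a new polynomial-time algorithm. We compute an omnipredictor with $O(\log(1/\eps))$ rounds of parallel calls to a scalar convex loss minimizer for $\mC$ (Theorem~\ref{thm:rounds}). The boosting algorithms of \cite{GKRSW22,GHKRS23} use $\poly(1/\eps)$ rounds.

\subsection{Multicalibration and loss minimization}

One might expect the minimizers of an omniloss to work because they are multicalibrated. We show that {\bf convex loss minimization can enforce multicalibration, but only at exponentially small error} (Theorem~\ref{thm:mcab}). Accuracy $2^{-\poly(1/\alpha)}$ is enough for $\alpha$-multicalibration, and accuracy $2^{-\Omega(1/\sqrt\alpha)}$ is necessary. Thus the two notions, which boosting achieves at polynomially related costs, are far apart for a convex optimizer. In particular, our omniloss has approximate minimizers that serve every user although no function of their outputs is $\poly(\eps)$-multicalibrated.

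\subsection{Technical overview: omnilosses from local approximation}

The upper bound has three steps.
\begin{enumerate}
\item {\bf Polynomially many local models.} Fix a current action $a$ and let $g(u)=\ell(y,a+u)-\ell(y,a)$. Approximating every such $g$ uniformly takes exponentially many functions. We ask instead for a convex $\psi$ with $g(u)\le\psi(u)\le g(4u)/4+O(\eps)$. The allowed error is now large wherever $g$ bends, and $\poly(1/\eps)$ functions $\psi$ suffice.
\item {\bf Each model closes a quarter of the gap.} Let $z\in\mC$ minimize the expectation of $\psi((z-a)/4)$, and move the action a quarter of the way from $a$ to $z(x)$. The two inequalities for $\psi$ show that the excess loss over any $c\in\mC$ shrinks by a factor $3/4$. We split the domain according to the new action and repeat. This gives a tree of depth $O(\log(1/\eps))$ and polynomial degree that does not depend on $\ell$.
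\item {\bf The tree is one convex loss.} Each node is trained on a population selected by its ancestors, and this dependence is not convex. We make the selection smooth and weight each level polynomially less than the one above it. The curvature of a parent then outweighs the non-convexity introduced by its children.
\end{enumerate}

For the lower bound we build a long list of learning problems. Each comes in two versions that differ by one feature, and some user cannot do without that feature. An omniloss must therefore drop by $\delta$ when the feature is added. Jensen's inequality shows that the optimum of \emph{every} convex objective can only decrease from one problem to the next. Hence $1/\delta$ is at least the length of the list. The list is a counter with about $\log(1/\eps)/\log\log(1/\eps)$ digits in base $\poly(1/\eps)$.

\subsection{Organization of this paper}

Section~\ref{sec:related} discusses related work, Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:def} defines omnilosses. The construction is in Section~\ref{sec:upper} and the lower bounds are in Section~\ref{sec:limits}. Section~\ref{sec:mcab} treats multicalibration, and Section~\ref{sec:rounds} gives the algorithm with few rounds.

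\section{Related work}
\label{sec:related}

\paragraph{Constructions of omnipredictors.} After \cite{GKRSW22}, omnipredictors were obtained from calibrated multiaccuracy \cite{GHKRW23}, and multicalibration was related to squared loss minimization on the level sets of a predictor \cite{GHKRS23,GKR23}. Game-playing algorithms achieve near-optimal sample complexity for binary labels \cite{OKK25,NR26} and extend to several labels \cite{HTY26}. All of these choose each optimization problem after seeing the solutions of earlier ones. Gibbs and Tibshirani \cite{GT25} fit their base predictors in one round and then ensemble them, but that round minimizes weighted $0$-$1$ losses, which is intractable for linear classes. Omnipredictors built from few linear scores are studied in \cite{HTY25,BHHJT26}, and other separations between omniprediction and multi-group fairness appear in \cite{CGKRST26}.

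\paragraph{Multicalibration from a single loss.} The closest work in spirit is that of B{\l}asiok, Gopalan, Hu, Kalai and Nakkiran \cite{BGHKN24}. They show that minimizing squared loss over all neural networks of a given size yields multicalibration with respect to much smaller networks, for all but a few sizes. That minimization is non-convex and ranges over a class far richer than the benchmark. Ours is convex whenever $\mC$ is, and every output ranges over $\mC$ itself.

\paragraph{Surrogate losses.} Classical surrogate regret bounds \cite{Zha04,BJM06} compare with the Bayes optimal predictor. In that setting the squared loss already serves every user. Bounds relative to a class are known for the $0$-$1$ loss \cite{AMMZ22}, with extra terms that measure how far the class is from pointwise optimality. An omniloss has no such terms. The number of outputs that a convex surrogate needs for one target loss is studied in \cite{RA16}. Long and Servedio \cite{LS10} showed that scalar convex potentials can fail under label noise that branching program boosters tolerate. Our lower bounds also separate convex minimization from boosting, and they apply to any number of outputs.

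\paragraph{Techniques.} Using rapidly decaying weights to make a sequential process into a convex problem is an old idea, found in lexicographic optimization and in weighted energy-dissipation functionals \cite{MS11}. We keep the decay polynomial per level by maintaining exp-concavity \cite{HAK07}. Hard sequences with a tree structure also appear in lower bounds for swap regret \cite{DDFG24,PR24}. The lower bound in Section~\ref{sec:mcab} applies the hole-filling argument \cite{Wid71} to a chain of features like that in Nesterov's hard quadratic \cite{Nes04}.

\section{Notation and Preliminaries}
\label{sec:prelim}

Let $\D$ be a distribution on $\X\times\Y$. The label set is $\Y=\zo$, except in Section~\ref{sec:upper}, where it is any set of $l$ labels. A class $\mC$ is a nonempty set of functions $\X\to[0,1]$. It is \emph{symmetric} if it contains the constant $1$ and is closed under $c\mapsto1-c$. It is \emph{linear} if it consists of all $[0,1]$-valued functions in a finite-dimensional vector space that contains the constants. Linear classes are convex and symmetric.

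Let $\mL$ be the set of losses $\ell:\Y\times[0,1]\to\R$ that are convex and $1$-Lipschitz in the action, and write $\ell_\D(h)=\E_\D[\ell(y,h(x))]$. Other Lipschitz constants and ranges, such as those of bounded linear combinations of a base class, are handled by rescaling $\eps$. When needed we extend $\ell$ to $t\in\R$ as $\ell(y,\clip(t))+|t-\clip(t)|$, where $\clip(t)$ is the point of $[0,1]$ nearest to $t$. The extension is convex and $1$-Lipschitz.

\subsection{Multicalibration}

A \emph{partition} assigns each $x$ a state $i$ in a finite set, possibly at random. It is \emph{$\alpha$-multicalibrated} for $\mC$ if
\[
\E_i\bigl|\Cov[c(x),y\mid i]\bigr|\le\alpha\qquad\text{for all }c\in\mC.
\]
Its \emph{canonical predictor} is $f=\E[y\mid i]$. This is \cite[Definition 5.3]{GKRSW22}, with any random bits regarded as part of $x$. Let $k^*_\ell(p)$ be an action minimizing $p\,\ell(1,t)+(1-p)\ell(0,t)$.

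\begin{theorem}[{\cite[Theorems 6.3 and 9.2]{GKRSW22}}]
\label{thm:gkrsw}
If $f$ is the canonical predictor of an $\alpha$-multicalibrated partition for $\mC$, then $\ell_\D(k^*_\ell\circ f)\le\ell_\D(c)+2\alpha$ for all $\ell\in\mL$ and $c\in\mC$. For an explicitly given finite class, such a partition can be computed in time $\poly(|\mC|,1/\alpha)$.
\end{theorem}

\subsection{Soft rounding}

Let $G$ be a finite grid with spacing $\gamma$. For $s\in\R$ define a distribution $\chi(s)$ on $G$ by
\[
\chi_b(s)=\frac{\exp(-(s-b)^2/\gamma^2)}{\sum_{b'\in G}\exp(-(s-b')^2/\gamma^2)}.
\]

\begin{lemma}
\label{lem:round}
If $\min G\le s\le\max G$, then $\sum_b\chi_b(s)|b-s|\le3\gamma$. If $G$ has diameter $W$, then $|\chi_b'|\le2W\gamma^{-2}\chi_b$ and $|\chi_b''|\le4W^2\gamma^{-4}\chi_b$.
\end{lemma}
\begin{proof}
The denominator is at least $e^{-1/4}$. The function $ue^{-u^2}$ is unimodal on $[0,\infty)$, so its sum over points at unit spacing is at most its integral plus its maximum, which is less than $1$. Hence $\sum_b\chi_b(s)|b-s|\le2e^{1/4}\gamma\le3\gamma$. If $\chi(s)$ has mean $\bar b$ and variance $V$, then $\chi_b'=2\gamma^{-2}(b-\bar b)\chi_b$ and $\chi_b''=4\gamma^{-4}((b-\bar b)^2-V)\chi_b$.
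\end{proof}

\section{Omnilosses}
\label{sec:def}

An \emph{objective} with $m$ outputs is a function $L:\Y\times[0,1]^m\to[0,1]$ that is convex and Lipschitz, with any constant, in its second argument. For $z\in\mC^m$ let $L_\D(z)=\E_\D[L(y,z(x))]$, and let $\opt(\D,\mC)$ be the infimum of $L_\D$ over $\mC^m$. We call $z$ a \emph{$\delta$-minimizer} if $L_\D(z)\le\opt(\D,\mC)+\delta$.

\begin{definition}[Omniloss]
\label{def:omniloss}
An objective $L$ is an $(\eps,\delta)$-omniloss if for every $\D$, every class $\mC$, every $\delta$-minimizer $z\in\mC^m$ and every $\ell\in\mL$, there is a function $k:[0,1]^m\to[0,1]$ with
\[
\ell_\D(k\circ z)\le\inf_{c\in\mC}\ell_\D(c)+\eps.
\]
\end{definition}

For binary labels, the best post-processing of $z$ applies $k^*_\ell$ to $f=\E[y\mid z(x)]$. The definition therefore says that calibrating $z$ gives an $(\mL,\mC,\eps)$-omnipredictor in the sense of \cite{GKRSW22}. Our lower bounds allow $k$ to depend on $\D$, and randomizing $k$ does not help since $\ell$ is convex. Our main upper bound needs no calibration step.

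\section{Omnilosses for convex loss minimization}
\label{sec:upper}

\begin{theorem}
\label{thm:main}
For every $\eps\in(0,1/2]$ and every set of $l$ labels, there is an $(\eps,\delta)$-omniloss with $m$ outputs, where
\[
m,\ 1/\delta\ \le\ 2^{O(l\log^2(1/\eps))}.
\]
The post-processing function for a loss $\ell$ depends only on $\ell$ and $\eps$.
\end{theorem}

Throughout this section, $\gamma=2^{-J}$ is the largest power of two that is at most $\eps/64$. We set $G=\{0,\gamma,2\gamma,\dots,1\}$ and $T=\lceil\log_{4/3}(1/\eps)\rceil$.

\subsection{Local models for convex functions}

The following lemma is the source of the exponential saving.

\begin{lemma}
\label{lem:net}
There is a set $\Psi$ of at most $\gamma^{-14}$ convex $1$-Lipschitz functions on $\R$, each vanishing at $0$, with the following property. For every convex $1$-Lipschitz $g:\R\to\R$ with $g(0)=0$, some $\psi\in\Psi$ satisfies
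\begin{equation}
\label{eq:sandwich}
g(u)\le\psi(u)\le\frac{g(4u)}{4}+2\gamma\qquad\text{for all }|u|\le1/4.
\end{equation}
\end{lemma}
\begin{proof}
We record the slope of $g$ at each dyadic scale, to a precision that depends on how much $g$ bends there. For $1\le j\le J$ let $r_j=2^jg(2^{-j})$. Since $g(u)/u$ is nondecreasing, $1\ge r_1\ge\dots\ge r_J\ge-1$. For $2\le j\le J$ let $d_j=r_{j-1}-r_j$, let $p_j$ be the largest power of two that is at most $d_j+\gamma$, and let $\tilde r_j$ be $r_j$ rounded up to a multiple of $p_j$. Then $\gamma\le p_j\le2$ and
\begin{equation}
\label{eq:slopes}
r_j\le\tilde r_j\le r_{j-1}+\gamma.
\end{equation}

We first count the possible sequences $(p_j,\tilde r_j)_{j=2}^J$. The chord of $g$ over $[2^{-j},2^{-j+1}]$ has slope $r_{j-1}+d_j$. By convexity $r_{j-2}+d_{j-1}\ge r_{j-1}+d_j$, that is, $d_{j-1}\ge d_j/2$. Hence $p_{j-1}\ge p_j/2$. So $\log_2p_j-j$ is a nonincreasing sequence of integers in $[-2J,-1]$, and there are at most $2^{3J}$ choices for $(p_j)$. Given these, there are at most $2^{J+2}$ choices for $\tilde r_J$. Given also $\tilde r_j$, the number $r_{j-1}=r_j+d_j$ lies in $(\tilde r_j-p_j,\tilde r_j+2p_j)$. This interval has length at most $6p_{j-1}$, which leaves at most $7$ choices for $\tilde r_{j-1}$. The total is at most $2^{4J+2}7^{J-2}\le\gamma^{-7}$.

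For $u\in[0,1/4]$ let $U(u)=\tilde r_ju$, where $j\le J$ is the largest index with $u\le2^{-j}$. Then $g(u)\le r_ju\le U(u)$. If $u>2^{-j-1}$, then $r_{j-1}\le g(4u)/(4u)$, and \eqref{eq:slopes} gives $U(u)\le g(4u)/4+\gamma$. Otherwise $u\le\gamma/2$, and $U(u)-g(4u)/4\le(2+\gamma)u\le2\gamma$. Define $U$ on $[-1/4,0]$ by treating $g(-u)$ in the same way. At most $\gamma^{-14}$ functions $U$ arise.

For each of them, let $\psi$ be the pointwise supremum of all convex $1$-Lipschitz functions that vanish at $0$ and lie below $U$ on $[-1/4,1/4]$. Then $\psi$ is convex and $1$-Lipschitz, vanishes at $0$, and satisfies $g\le\psi\le U$ on that interval.
\end{proof}

A \emph{model} is a tuple $\psi=(\psi_y)_{y\in\Y}$ of members of $\Psi$. There are $Q\le\gamma^{-14l}$ models. For $\ell\in\mL$ and $a\in[0,1]$, let $\psi^{\ell,a}$ be the model given by Lemma~\ref{lem:net} for the functions $u\mapsto\ell(y,a+u)-\ell(y,a)$. For all $y$ and all $s,c\in[0,1]$, the two inequalities in \eqref{eq:sandwich} give
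\begin{equation}
\label{eq:step}
\ell\left(y,a+\tfrac{s-a}4\right)\le\tfrac34\ell(y,a)+\tfrac14\ell(y,c)+2\gamma+\psi^{\ell,a}_y\left(\tfrac{s-a}4\right)-\psi^{\ell,a}_y\left(\tfrac{c-a}4\right).
\end{equation}

\subsection{The objective}

A \emph{node} of depth $t\in\{1,\dots,T\}$ is a sequence $\nu=(\psi^1,b_1,\dots,\psi^{t-1},b_{t-1},\psi^t)$ of models $\psi^i$ and grid points $b_i\in G$. Its \emph{base action} is $a_{t-1}$, where
\begin{equation}
\label{eq:actions}
a_0=1/2,\qquad a_i=a_{i-1}+(b_i-a_{i-1})/4.
\end{equation}
There is one output $z_\nu$ for each node, so $m\le(Q|G|)^T$.

Let $\hat\psi$ denote the convolution of $\psi\in\Psi$ with a fixed smooth even probability density supported on $[-\gamma,\gamma]$. It is smooth, convex and $1$-Lipschitz, and $\psi\le\hat\psi\le\psi+\gamma$. The local loss at $\nu$ is
\[
\phi_\nu(y,s)=\frac13+\hat\psi^{\,t}_y\left(\frac{s-a_{t-1}}4\right)+\frac\gamma2s^2.
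\]
For $s\in[0,1]$ we have $0\le\phi_\nu\le2/3$, $|\phi_\nu'|\le1/2$ and $\phi_\nu''\ge\gamma$. Set $\lambda=\gamma^6/72$ and define, from the leaves upward,
\begin{equation}
\label{eq:F}
F_\nu(y,z)=\phi_\nu(y,z_\nu)+\lambda\sum_{b\in G}\chi_b(z_\nu)F_{\nu,b}(y,z).
\end{equation}
Here $F_{\nu,b}$ is the average of $F_{(\nu,b,\psi)}$ over all models $\psi$, and is $0$ if $\nu$ has depth $T$. It does not depend on $z_\nu$. The objective $L$ is the average of $F_\nu$ over the nodes of depth $1$.

\begin{lemma}
\label{lem:convex}
On $[0,1]^m$, the functions $F_\nu(y,\cdot)$ and $L(y,\cdot)$ are smooth and convex, with values in $[0,1]$.
\end{lemma}
\begin{proof}
Smoothness is clear, and the range follows by induction since $2/3+\lambda\le1$. Fix $y$ and a direction in $\R^m$, and let dots denote derivatives in that direction. We show by induction that
\[
\ddot F_\nu\ge\kappa\dot F_\nu^2,\qquad\text{where }\kappa=\gamma/4.
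\]
This inequality is preserved by averaging, so it passes to $F_{\nu,b}$ and to $L$.

Let $e$ be the $\nu$-coordinate of the direction, and let $S=\sum_b\chi_b\dot F_{\nu,b}^2$. By Lemma~\ref{lem:round}, $|\dot F_\nu|\le(1/2+2\lambda\gamma^{-2})|e|+\lambda\sqrt S$, so $\dot F_\nu^2\le2e^2+2\lambda^2S$. The same lemma and the induction hypothesis give
\begin{align*}
\ddot F_\nu&\ge\gamma e^2+\lambda\left(-4\gamma^{-4}e^2-4\gamma^{-2}|e|\sqrt S+\kappa S\right)\\
&\ge\left(\gamma-4\lambda\gamma^{-4}-8\lambda\gamma^{-4}/\kappa\right)e^2+\lambda\kappa S/2\\
&\ge\gamma e^2/2+\lambda\kappa S/2\ \ge\ \kappa(2e^2+2\lambda^2S).
\end{align*}
The second line is the AM--GM inequality, and the third uses the value of $\lambda$.
\end{proof}

\subsection{Post-processing the outputs}

Fix $\ell\in\mL$. Given $z\in[0,1]^m$, we take a random walk down the tree. For $t=1,\dots,T$, set $\psi^t=\psi^{\ell,a_{t-1}}$, let $\nu_t=(\psi^1,b_1,\dots,\psi^t)$, draw $b_t$ from $\chi(z_{\nu_t})$, and define $a_t$ by \eqref{eq:actions}. The post-processed action $k_\ell(z)$ is the expectation of $a_T$.

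\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w_t=\lambda^{t-1}Q^{-t}$ and $\delta=\gamma w_T|G|^{-T}$. The bounds on $m$ and $1/\delta$ follow from the choice of parameters. Let $z$ be a $\delta$-minimizer and let $c\in\mC$.

For a node $\nu$ of depth $t$ with ancestors $\nu_1,\dots,\nu_{t-1}$, let $\pi_\nu=\prod_{i<t}\chi_{b_i}(z_{\nu_i})$. Unrolling \eqref{eq:F} shows that $L$ equals $w_t\pi_\nu F_\nu$ plus terms that do not involve $z_\nu$. Replace the single output $z_\nu$ by $c$. This lowers $L_\D$ by at most $\delta$, and changes the second term of \eqref{eq:F} by at most $\lambda$. Therefore
\begin{equation}
\label{eq:local}
\E_\D\bigl[\pi_\nu\cdot(\phi_\nu(y,z_\nu)-\phi_\nu(y,c))\bigr]\le\lambda\E_\D[\pi_\nu]+\delta/w_t.
\end{equation}

Now fix $(x,y)$ and suppose that the walk on $z(x)$ reaches $\nu$ at step $t$. We apply \eqref{eq:step} with $s=z_\nu(x)$. Rounding $z_\nu$ to $b_t$ costs at most $3\gamma/4$ by Lemma~\ref{lem:round}, and replacing the model by $\phi_\nu$ costs at most $3\gamma/2$. So
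\[
\E_{b_t}[\ell(y,a_t)]\le\tfrac34\ell(y,a_{t-1})+\tfrac14\ell(y,c)+5\gamma+\phi_\nu(y,z_\nu)-\phi_\nu(y,c).
\]
The nodes of depth $t$ that the walk can reach form a set of size $|G|^{t-1}$ that depends only on $\ell$, and each is reached with probability $\pi_\nu$. Let $\Delta_t=\E[\ell(y,a_t)]-\ell_\D(c)$, where the expectation is over $\D$ and the walk. Summing \eqref{eq:local} over these nodes gives
\[
\Delta_t\le\tfrac34\Delta_{t-1}+5\gamma+\lambda+|G|^{t-1}\delta/w_t\le\tfrac34\Delta_{t-1}+7\gamma.
\]
Since $\Delta_0\le1/2$, we get $\Delta_T\le\eps/2+28\gamma\le\eps$. By convexity, $\ell_\D(k_\ell\circ z)\le\ell_\D(c)+\Delta_T$.
\end{proof}

If we allow countably many outputs, one objective serves all accuracies. Add the omnilosses for $\eps=2^{-j}$, $j\ge1$, on disjoint outputs and with weights $2^{-j}$. A $\delta$-minimizer of the sum is a $2^j\delta$-minimizer of the $j$th term. For fixed $l$, it therefore gives every user excess risk $2^{-\Omega(\sqrt{\log(1/\delta)})}$.

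\section{Limits for omnilosses}
\label{sec:limits}

\begin{theorem}
\label{thm:lower}
For all sufficiently small $\eps$, every $(\eps,\delta)$-omniloss for binary labels, with any number of outputs, has
\[
\log(1/\delta)=\Omega\left(\frac{\log^2(1/\eps)}{\log\log(1/\eps)}\right).
\]
This holds even if Definition~\ref{def:omniloss} is required only for linear classes on finite domains.
\end{theorem}

\subsection{The hard instances}

We begin with one digit of the counter. It consists of exponentially many pairs of a feature $u_a$ and a signal $v_a$. Each signal is an increasing function of its own feature. Yet it is slightly \emph{less} correlated with that feature than with all the others.

\begin{lemma}
\label{lem:gadget}
Let $n\ge4$ be even, $K=\binom n{n/2}$, $R=4n^2$ and $\eta=1/(8R)$. There are a number $\rho\in[R^2/6,R^2]$, a finite probability space $\Omega$, and mean-zero functions $u_a,v_a:\Omega\to[-R,R]$ for $0\le a<K$, such that:
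\begin{enumerate}
\item $\E[v_au_b]=\rho\,(1-\eta^2\ind{a=b})$ for all $a,b$.
\item Between any two points of $\Omega$, the functions $u_a$ and $v_a$ either both stay the same, both increase by at least $1$, or both decrease by at least $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify the indices $a$ with the subsets of $\{1,\dots,n\}$ of size $n/2$. A point of $\Omega$ is a uniformly random pair $(i,w)\in\{\pm1,\dots,\pm n\}\times\{\pm1\}^n$. Let $I_a=1$ if $|i|\in a$ and $I_a=-1$ otherwise. Let $S_a=\sum_{j\in a}w_j$ and $P_a=\prod_{j\in a}w_j$. Set $\rho=9n^2\E[i^2]+n/4$, which lies in $[3n^4,10n^4]$, and $\beta=\eta\sqrt\rho\le1/8$. Define
\[
u_a=3ni+\tfrac{\sqrt n}2I_a+S_a+\beta P_a,\qquad v_a=3ni-\tfrac{\sqrt n}2I_a+S_a-\beta P_a.
\]
All four kinds of terms have mean zero, and terms of different kinds are orthogonal. We have $\frac n4\E[I_aI_b]=|a\cap b|-n/4$, $\E[S_aS_b]=|a\cap b|$ and $\E[P_aP_b]=\ind{a=b}$. This proves (1).

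The last three terms add up to at most $n$ in absolute value. Hence $|u_a|,|v_a|\le R$, and increasing $i$ increases both functions by at least $n$. For fixed $i$, both are functions of $S_a$, since $P_a$ is. Distinct values of $S_a$ differ by at least $2$, so increasing $S_a$ increases both functions by at least $2-2\beta\ge1$. This proves (2).
\end{proof}

Fix $N\ge1$. Let $x=(x_1,\dots,x_{N+1})$ have independent coordinates, where $x_1,\dots,x_N$ are drawn from $\Omega$ and $x_{N+1}$ is a uniform sign. For $j\le N$ put
\[
U_j^a=\frac{\eta^{j-1}}{4R}u_a(x_j),\qquad V_j^a=\frac{\eta^{j-1}}{4R}v_a(x_j),\qquad\text{and let}\qquad\xi=\frac{\eta^N\sqrt\rho}{4R}\,x_{N+1}.
\]
With $\kappa_j=\rho\eta^{2(j-1)}/(4R)^2$, Lemma~\ref{lem:gadget} gives
\begin{equation}
\label{eq:gram}
\E[V_j^aU_j^b]=\kappa_j-\kappa_{j+1}\ind{a=b},\qquad\E[\xi^2]=\kappa_{N+1}.
\end{equation}

For a function $g$ of $x$ write $g^{(j)}=\E[g\mid x_1,\dots,x_j]$. The domain $\X$ consists of all prefixes of such strings $x$, including the empty prefix and the full string. Every function $g$ of $x$ is extended to $\X$ by giving it the value $g^{(j)}$ on prefixes of length $j$.

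There is one instance for each $\sigma\in\{0,\dots,K-1\}^N$. Define
\[
c_\sigma=\sum_{i\le N}U_i^{\sigma_i}+\xi,\qquad s_\sigma=\sum_{i\le N}V_i^{\sigma_i}+\xi,\qquad g_{j,b}=\sum_{i<j}U_i^{\sigma_i}+U_j^b\quad(j\le N,\ b<\sigma_j).
\]
All of these take values in $[-1/2,1/2]$. Let $\mC^-_\sigma$ be the linear class generated by the constants and the $g_{j,b}$. No member of it depends on $x_{N+1}$. Let $\mC^+_\sigma$ be the linear class obtained by adding the generator $c_\sigma$.

Set $h=\eta^{2N}/(800NK)$, $r_j=2h\sigma_j$ and $r=\sum_{j\le N}r_j$, so that $r\le\eta^{2N}/400$. Let $h'=h/(1-r)\le2h$. The distribution $\D_\sigma$ draws $x$ and then proceeds as follows.
\begin{itemize}
\item With probability $1-r$ it outputs the full string, with a label of mean $1/2+h's_\sigma(x)$.
\item For each $j\le N$, with probability $r_j$ it outputs the prefix of length $j-1$, with a uniform label.
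\end{itemize}

\subsection{Proof of the lower bound}

We first show that some user needs the feature $c_\sigma$.

\begin{lemma}
\label{lem:needed}
For every $\sigma$ there is a loss $\ell\in\mL$ such that every $t:\X\to[0,1]$ that does not depend on $x_{N+1}$ satisfies
\[
\ell_{\D_\sigma}(t)\ge\ell_{\D_\sigma}(1/2+c_\sigma)+h\eta^{2N}/400.
\]
\end{lemma}
\begin{proof}
Compare two full strings, and suppose that $j\le N$ is the first index at which $U_j^{\sigma_j}$ differs between them. By Lemma~\ref{lem:gadget}, $U_j^{\sigma_j}$ and $V_j^{\sigma_j}$ move in the same direction by at least $\eta^{j-1}/(4R)$. The later terms change by at most $2R\eta/(1-\eta)<1$ times this amount. So $c_\sigma$ and $s_\sigma$ move in that direction, whatever the last coordinates are. It follows that on full strings $s_\sigma$ is an increasing function of $c_\sigma$. It also follows that two strings that differ only in $x_{N+1}$ give consecutive values of $c_\sigma$. For such a pair, both $c_\sigma$ and $s_\sigma$ differ by $\zeta=2|\xi|\ge\eta^N/5$.

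Let $\omega':[0,1]\to[-1/2,1/2]$ interpolate the points $(1/2+c_\sigma(x),s_\sigma(x))$ linearly, and be constant beyond the extreme points. Let $\omega$ be an antiderivative, and define
\[
\ell(y,t)=h'\omega(t)-(y-1/2)t.
\]
This loss is convex and $1$-Lipschitz. On a full string, the expected loss of action $t$ is $h'(\omega(t)-s_\sigma t)$, which is minimized at $1/2+c_\sigma$. Consider a pair of strings as above. Between their two optimal actions $\omega'$ has slope $1$. So the best common action is the midpoint, and it has excess loss $h'\zeta^2/8$. Full strings thus contribute at least $h\eta^{2N}/200$ to the difference of the losses. On a proper prefix the expected loss is $h'\omega(t)$, which varies by at most $h$. Prefixes therefore contribute at least $-rh\ge-h\eta^{2N}/400$.
\end{proof}

The next lemma is the heart of the proof. Moving to the next instance discards the information in $x_{N+1}$, and yet no convex objective gets worse.

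\begin{lemma}
\label{lem:monotone}
Let $\sigma'$ be the lexicographic successor of $\sigma$. For every objective $L$,
\[
\opt(\D_{\sigma'},\mC^-_{\sigma'})\le\opt(\D_\sigma,\mC^+_\sigma).
\]
\end{lemma}
\begin{proof}
Let $d$ be the digit that increases. Thus $\sigma'_j=\sigma_j$ for $j<d$, $\sigma'_d=\sigma_d+1$, and $\sigma'_j=0$ for $j>d$. We claim that for every $g\in\mC^+_\sigma$ we have $g^{(d)}\in\mC^-_{\sigma'}$ and
\begin{equation}
\label{eq:moments}
\E\bigl[s_\sigma\cdot(g-g^{(d-1)})\mid x_{<d}\bigr]=\E\bigl[s_{\sigma'}\cdot(g^{(d)}-g^{(d-1)})\mid x_{<d}\bigr].
\end{equation}
Averaging is linear and preserves the range $[0,1]$, so it is enough to check the generators. Constants and the $g_{j,b}$ with $j<d$ are unchanged by the averaging, are generators for $\sigma'$, and make both sides zero. Now let $g=g_{j,b}$ with $j\ge d$, or let $g=c_\sigma$ and $j=N+1$. Then $g^{(d)}=\sum_{i<d}U_i^{\sigma_i}+U_d^{b'}$ for some $b'<\sigma'_d$, which is a generator for $\sigma'$. By \eqref{eq:gram}, the right side of \eqref{eq:moments} is $\kappa_d$, and the left side is $\sum_{i=d}^{j-1}(\kappa_i-\kappa_{i+1})+\kappa_j=\kappa_d$. This proves the claim.

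It remains to show that $L_{\D_{\sigma'}}(z^{(d)})\le L_{\D_\sigma}(z)$ for every $z\in(\mC^+_\sigma)^m$. Write $L_y=L(y,\cdot)$ and $q=L_1-L_0$, and let
\[
\Lambda_j=\tfrac12\E\bigl[L_0(z^{(j)})+L_1(z^{(j)})\bigr].
\]
By Jensen's inequality $\Lambda_j$ is nondecreasing in $j$. Put $A=\Lambda_d-\Lambda_{d-1}\ge0$ and $B=\Lambda_{N+1}-\Lambda_d\ge0$. With $r_j$ and $r$ denoting the masses for $\sigma$, we have
\begin{align*}
L_{\D_\sigma}(z)&=\sum_{j\le N}r_j\Lambda_{j-1}+(1-r)\Lambda_{N+1}+h\E[s_\sigma q(z)],\\
L_{\D_{\sigma'}}(z^{(d)})&=\sum_{j\le d}r_j\Lambda_{j-1}+\Bigl(1-\sum_{j\le d}r_j\Bigr)\Lambda_d-2hA+h\E[s_{\sigma'}q(z^{(d)})].
\end{align*}
Since $\Lambda_{j-1}\ge\Lambda_d$ for $j>d$, subtracting gives
\begin{equation}
\label{eq:diff}
L_{\D_{\sigma'}}(z^{(d)})-L_{\D_\sigma}(z)\le-2hA-(1-r)B+h\bigl(\E[s_{\sigma'}q(z^{(d)})]-\E[s_\sigma q(z)]\bigr).
\end{equation}

To bound the last term, choose for each $x_{<d}$ a subgradient $\theta_y$ of $L_y$ at $z^{(d-1)}$, and write
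\[
L_y(\cdot)=L_y(z^{(d-1)})+\langle\theta_y,\,\cdot-z^{(d-1)}\rangle+D_y(\cdot),\qquad D_y\ge0.
\]
Substitute this into $q$. The constant parts cancel between the two expectations because $s_\sigma^{(d-1)}=s_{\sigma'}^{(d-1)}$. The linear parts cancel by \eqref{eq:moments}. Since $|s_\sigma|,|s_{\sigma'}|\le1/2$, what is left is at most
\[
\tfrac12\E[(D_0+D_1)(z^{(d)})]+\tfrac12\E[(D_0+D_1)(z)]=A+(A+B).
\]
So the right side of \eqref{eq:diff} is at most $-(1-r-h)B\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $L$ is an $(\eps,\delta)$-omniloss and $\eps<h\eta^{2N}/400$. Fix $\sigma$, and let $z$ attain $\opt(\D_\sigma,\mC^-_\sigma)$. It does not depend on $x_{N+1}$. By Lemma~\ref{lem:needed}, it cannot be a $\delta$-minimizer for the class $\mC^+_\sigma$, which contains $1/2+c_\sigma$. Hence
\[
\opt(\D_\sigma,\mC^+_\sigma)<\opt(\D_\sigma,\mC^-_\sigma)-\delta.
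\]
Lemma~\ref{lem:monotone} chains these $K^N$ inequalities together. All the optima lie in $[0,1]$, so $\delta<K^{-N}$.

Take $N=\lfloor n/\log_2n\rfloor$. Since $\eta=1/(32n^2)$ and $2^{n/2}\le K\le2^n$, we have $h\eta^{2N}/400\ge2^{-O(n)}$. We can therefore choose an even $n=\Theta(\log(1/\eps))$, which gives $\log_2(1/\delta)\ge nN/2$.
\end{proof}

The cube plays no special role in this proof. It applies equally to a nonnegative convex loss on $\R^m$ with $L(y,0)\le1$ that is minimized over all linear combinations of the features, as in logistic regression.

\subsection{The number of outputs}

With few outputs, even exact minimization fails.

\begin{theorem}
\label{thm:outputs}
Every $(\eps,0)$-omniloss with $m$ outputs has $\eps\ge1/(2300(m+1)^2)$. This holds already for linear classes.
\end{theorem}
\begin{proof}
Let $n=m+1$ and $p_i=1/4+i/(2n)$ for $1\le i\le n$. Let $z_i$ minimize $p_iL(1,\cdot)+(1-p_i)L(0,\cdot)$ on the cube. By the sum rule for subdifferentials, there is a $\theta_i\in\R^m$ such that for both labels $y$, the vector $(y-p_i)\theta_i$ is a subgradient of $L(y,\cdot)$ at $z_i$ relative to the cube. Since $n>m$, there are $\beta_i$ with $\sum_i|\beta_i|=1$ and $\sum_i\beta_ip_i(1-p_i)\theta_i=0$.

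Draw $i$ with probability $|\beta_i|$, draw $y$ with mean $p_i$, and let $x=(i,y)$. Let $\mC$ be the linear class generated by all functions of $i$ and by $\xi(x)=\sign(\beta_i)(y-p_i)$. The subgradient $(y-p_i)\theta_i$ is orthogonal to each generator, so $z(x)=z_i$ is an exact minimizer.

Let $w:[0,1]\to[1/2,1]$ be $\frac12$-Lipschitz with $w(p_i)=3/4\pm\sign(\beta_i)/(8n)$, using the same choice of $\pm$ for all $i$. Define $\ell$ by $\partial_t\ell(y,t)=w(t)(t-y)$. Then $0\le\partial_t^2\ell\le3/2$ and $\ell\in\mL$. The best action given $i$ is $p_i$, so no post-processing of $z$ does better than that.

Let $S=\sum_i\beta_ip_i(1-p_i)w(p_i)$, so that $|S|\le1/4$. The two choices of $\pm$ give values of $S$ that differ by at least $3/(64n)$, so for one of them $|S|\ge3/(128n)$. The hypothesis $p_i+S\xi$ lies in $\mC$. By Taylor's theorem it improves on $p_i$ by at least $S^2-\frac3{16}S^2\ge1/(2300n^2)$.
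\end{proof}

\section{Multicalibration via loss minimization}
\label{sec:mcab}

A partition is \emph{computed from $z$} if the law of its state depends on $x$ only through $z(x)$. We say that an objective \emph{enforces $\alpha$-multicalibration at accuracy $\delta$} if for every $\D$, every symmetric class $\mC$ and every $\delta$-minimizer $z$, some partition computed from $z$ is $\alpha$-multicalibrated for $\mC$.

\begin{theorem}
\label{thm:mcab}
Let $\alpha>0$ be sufficiently small.
\begin{enumerate}
\item There is an objective with $O(1/\alpha^4)$ outputs that enforces $\alpha$-multicalibration at accuracy $2^{-\poly(1/\alpha)}$.
\item If an objective with any number of outputs enforces $\alpha$-multicalibration at accuracy $\delta$, then $\delta\le2^{-\Omega(1/\sqrt\alpha)}$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:gkrsw}, the objective in part (1) is an omniloss for symmetric classes with $\eps=2\alpha$. It trades accuracy for a polynomial number of outputs.

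\begin{proof}[Proof of part (1)]
We encode a smooth version of the boosting algorithm of \cite{HKRR18}. Let $\gamma=1/\lceil7/\alpha\rceil$ and $T=\gamma^{-2}$, and let $G$ be the grid with spacing $\gamma$ on $[-1/\gamma,1+1/\gamma]$. The outputs form blocks $z_t=(z_{t,b})_{b\in G}$ for $1\le t\le T$. Starting from $f_0=1/2$, define
\[
u_t=\sum_{b\in G}\chi_b(f_{t-1})(2z_{t,b}-1),\qquad f_t=f_{t-1}+\gamma u_t,\qquad\Gamma_t=(y-f_{t-1})u_t.
\]
Since $|u_t|\le1$, each $f_t$ stays within the range of $G$. Also $(y-f_t)^2\le(y-f_{t-1})^2-2\gamma\Gamma_t+\gamma^2$, and summing over $t$ gives
\begin{equation}
\label{eq:potential}
\frac1T\sum_t\Gamma_t\le\frac1{8\gamma T}+\frac\gamma2\le\gamma.
\end{equation}
By Lemma~\ref{lem:round} and the chain rule, some $B=2^{\poly(1/\gamma)}$ bounds both $|\Gamma_t|+1$ and the operator norm of the Hessian of $\Gamma_t$ on the cube, for all $t$. Put $\mu=\gamma/|G|$ and $\lambda=\mu^2/(4B^2)$, and define
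\[
L(y,z)=\frac12+\sum_{t=1}^T\lambda^t\bigl(\mu\|z_t\|_2^2-\Gamma_t\bigr)\in[0,1].
\]

The function $\Gamma_t$ depends only on $z_1,\dots,z_t$ and is affine in $z_t$. So in a direction $e=(e_1,\dots,e_T)$, the second derivative of the $t$th bracket is at least
\[
2\mu\|e_t\|^2-2B\|e_t\|\|e_{<t}\|-B\|e_{<t}\|^2\ge\mu\|e_t\|^2-(2B^2/\mu)\|e_{<t}\|^2.
\]
In the weighted sum, the coefficient of $\|e_t\|^2$ is at least $\lambda^t(\mu-4\lambda B^2/\mu)=0$. Hence $L$ is convex.

Let $z$ be a $\delta$-minimizer for $\delta=\gamma\lambda^T$, and let
\[
\beta_{t,b}=\sup_{c\in\mC}\bigl|\E[\chi_b(f_{t-1})(y-f_{t-1})(2c-1)]\bigr|.
\]
Replacing the block $z_t$ changes the later terms of $L$ by at most $4B\lambda^{t+1}\le\gamma\lambda^t$, and changes $\mu\|z_t\|^2$ by at most $\gamma$. As $\mC$ is symmetric, it follows that $\sum_b\beta_{t,b}\le\E[\Gamma_t]+3\gamma$.

Take the state to be $(t,b)$, where $t$ is uniform and $b$ is drawn from $\chi(f_{t-1})$. If $\bar c$ is the mean of $c$ in this state, then the covariance there is the mean of $(c-\bar c)(y-b)$. Write $y-b=(y-f_{t-1})+(f_{t-1}-b)$, and note that $c-\bar c$ is the average of $2c-1$ and a constant in $[-1,1]$. The multicalibration error is then at most
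\[
\frac1T\sum_{t,b}\Bigl(\beta_{t,b}+\E\bigl[\chi_b(f_{t-1})|f_{t-1}-b|\bigr]\Bigr)\le4\gamma+3\gamma\le\alpha,
\]
by \eqref{eq:potential} and Lemma~\ref{lem:round}.
\end{proof}

\begin{proof}[Proof of part (2)]
One instance is hard for every objective. Let $N\ge2$ and $\rho=1/(300N^2)$. The domain has points $a_1,\dots,a_N$ of mass $\rho$ each, points $p_1^\pm,\dots,p_N^\pm$ of mass $2\rho$ each, and a point $o$ with the remaining mass, which is at least $1/2$. The label is $1$ on each $a_j$ and uniform elsewhere. The linear class $\mC$ consists of the $[0,1]$-valued functions of the form
\[
c(o)=b,\qquad c(p_j^\pm)=b\pm w_j,\qquad c(a_j)=b+w_j-w_{j+1},\qquad\text{where }w_{N+1}=0.
\]

We first show that the last weight is almost worthless to $L$. Let $b,w_1,\dots,w_N\in\R^m$ describe an exact minimizer. Choose subgradients $\theta_y$ of $L(y,\cdot)$ at $b$, and let $D_y(v)=L(y,b+v)-L(y,b)-\langle\theta_y,v\rangle\ge0$. Put $e_j=\sum_y(D_y(w_j)+D_y(-w_j))$, which is at most $4$. Up to a term that depends only on $b$, the expected loss is
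\[
\rho\Bigl(\langle\theta_1,w_1\rangle+\sum_jD_1(w_j-w_{j+1})+\sum_je_j\Bigr).
\]
For $1\le k<N$, setting $w_j=0$ for all $j>k$ keeps all values in the cube. It increases the loss by at most $\rho(e_k-\sum_{j>k}e_j)$, because $D_1(w_k)\le e_k$. By optimality $e_k\ge\sum_{j>k}e_j$, so the tail sums of the $e_j$ start at most $8$ and at least halve at each step. Hence $e_{N-1}\le2^{5-N}$. Taking $k=N-1$ gives a $2^{-N}$-minimizer $z$ with $z(a_N)=z(o)$.

We now show that multicalibration needs the last weight. Consider any partition computed from $z$. Let $\tau_i$ be the probability that $o$, and so also $a_N$, is sent to state $i$. The state has mass $\mu_i\ge\tau_i/2$. Let $A_i$ and $P_i$ be the parts of this mass that come from the points $a_j$ and $p_j^\pm$ respectively. The mean label in the state is $1/2+\zeta_i$, where $\zeta_i=A_i/(2\mu_i)$. For the hypothesis $c$ with $b=w_1=\dots=w_N=1/2$,
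\[
2\mu_i\Cov[c,y\mid i]\ge\rho\tau_i(1/2-\zeta_i)-P_i\zeta_i.
\]
We have $\sum_iA_i=N\rho$ and $\sum_iP_i=4N\rho$. So the states with $A_i\le4N\rho\tau_i$ and $P_i\le16N\rho\tau_i$ carry at least half of the weights $\tau_i$. In each of them $\zeta_i\le4N\rho$, and the right side above is at least $\rho\tau_i(1/2-68N^2\rho)\ge\rho\tau_i/4$. The multicalibration error is therefore at least $\rho/16$. We conclude that $\delta<2^{-N}$ whenever $\alpha<1/(4800N^2)$.
\end{proof}

\section{Computing omnipredictors in few rounds}
\label{sec:rounds}

The tree of Section~\ref{sec:upper} has quasi-polynomial size because its states are never merged. An algorithm can look at the data between levels and merge them, as in a branching program. We assume an oracle that takes a distribution and a loss in $\mL$, and returns a hypothesis in $\mC$ whose loss is within $\eps/128$ of optimal. As in \cite{GKRSW22}, we count oracle calls and ignore the polynomial cost of estimating expectations.

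\begin{theorem}
\label{thm:rounds}
With $\lceil\log_{4/3}(1/\eps)\rceil$ rounds of $\poly(1/\eps)$ parallel oracle calls, and $\poly(1/\eps)$ further operations and hypothesis evaluations, one can compute $f:\X\to[0,1]$ such that $\ell_\D(k^*_\ell\circ f)\le\ell_\D(c)+\eps$ for all $\ell\in\mL$ and $c\in\mC$.
\end{theorem}
\begin{proof}
Take $\gamma$, $G$, $T$ and the models as in Section~\ref{sec:upper}. Let $f_0=\E[y]$. In round $t$, let $\bar f$ be $f_{t-1}$ rounded to the nearest point of $G$. For each value $v$ of $\bar f$, each $a\in G$ and each model $\psi$, call the oracle on $\D$ conditioned on $\bar f=v$, with the loss $\psi_y((s-a)/4)$. If it returns $z$, put
\[
h_{v,a,\psi}=\ind{\bar f=v}\cdot\bigl(a+(z-a)/4\bigr).
\]
These functions form a class $\mH$ of size $\poly(1/\eps)$. Using Theorem~\ref{thm:gkrsw}, and no further oracle calls, compute a partition that is $\gamma/|G|$-multicalibrated for $\mH$. Let $f_t$ be its canonical predictor. The output is $f_T$.

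Fix $\ell$ and $c$, and let $\Delta_t=\ell_\D(k^*_\ell\circ f_t)-\ell_\D(c)$. Let $a_v\in G$ be nearest to $k^*_\ell(v)$. Since $f_{t-1}$ is calibrated, taking the action $a_{\bar f}$ in place of $k^*_\ell(f_{t-1})$ costs at most $2\gamma$. Let $h=\sum_vh_{v,a_v,\psi^{\ell,a_v}}$. By \eqref{eq:step} and the guarantee of the oracle,
\[
\ell_\D(h)-\ell_\D(c)\le\tfrac34(\Delta_{t-1}+2\gamma)+3\gamma.
\]
The function $h$ is a sum of at most $|G|$ members of $\mH$, so the new partition is $\gamma$-multicalibrated for $\{h\}$. Theorem~\ref{thm:gkrsw} now gives $\Delta_t\le\frac34\Delta_{t-1}+7\gamma$. Since $\Delta_0\le1/2$, we have $\Delta_T\le\eps$.
\end{proof}

\end{document}
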